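# Every Multivariate Kendall-τ Matrix Has the Bulk Spectrum of a Weighted Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K_n$ be the multivariate Kendall-τ matrix of $n$ points in $\mathbb R^p$. For every point set, with no probabilistic assumption, we construct a weighted sample covariance matrix $C_n$ such that $(I+pK_n)^{-1}$ and $(I+pC_n)^{-1}$ are within $\sqrt{8/p}$ in normalized trace norm. The order $p^{-1/2}$ is optimal in this norm.

We draw two consequences when $p/n\to y\in(0,\infty)$. First, we determine the spectral distribution of $pK_n$ for time series driven by i.i.d. innovations of finite variance. The scalar coefficients of the series, $o(n^2/\log n)$ in number, and an added factor term of rank $o(p)$ may be arbitrary functions of all the innovations. Second, for i.i.d. observations from arbitrary atomless laws, the Marčenko–Pastur law holds for $pK_n$ if and only if the pairwise distances concentrate and it holds for the correspondingly rescaled sample covariance matrix.

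## 1 Introduction

### 1.1 Background

The multivariate Kendall-τ matrix of Choi and Marden [2] averages the projections onto the lines joining pairs of observations. Because it requires no moments, it often replaces the sample covariance matrix in principal component analysis [6] and factor analysis [7] of heavy-tailed data.

Spectral results for robust matrices usually assume independent observations from a specified model. Bandeira, Lodhia and Rigollet [1] treated the coordinatewise Kendall matrix, which is a different statistic. Li, Wang, Yao and Zhou [8] treated the spatial-sign covariance matrix. Couillet, Pascal and Silverstein [3] and Zhang, Cheng and Singer [20] compared M-estimators with weighted or ordinary sample covariance matrices. For the sample covariance matrix itself, elliptical data were studied by El Karoui [4] and linear time series by Liu, Aue and Paul [9]. Yaskov [18] characterized the Marčenko–Pastur law for isotropic vectors.

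The closest work is that of Wu [17]. It finds the limiting spectrum of $K_n$ for i.i.d. observations from an independent component model with four moments and $y<1$. It leaves open heavier tails, unequal distributions and, as the hardest case, dependent observations. Its proof uses the fact that all pairwise distances are nearly equal. That fact fails under random volatility, strong factors or trends, which are common in applications of $K_n$.

We replace it by an inequality valid for every finite set of points (Theorem 2.1). The inequality reduces the $\binom n2$ coupled terms of $K_n$ to $n$ rank-one terms. We use it to handle nonlinear and nonstationary dependence (Theorem 2.2), and to prove a converse to Wu's theorem for i.i.d. samples from atomless laws (Theorem 2.4).

The construction combines two classical ideas: the positive definiteness of Gaussian kernels and their mixtures (Schoenberg [12]), and the peeling of a graph into cores (Seidman [13]). Other borrowed arguments are credited where they appear.

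### 1.2 Notation and Preliminaries

For $X_1,\dots,X_n\in\mathbb R^p$ with $n\ge2$, put $\rho_{ij}=\|X_i-X_j\|^2$ and

$$K_n=\binom n2^{-1}\sum_{i<j}\frac{(X_i-X_j)(X_i-X_j)^T}{\rho_{ij}},\qquad S_n=\frac1{n(n-1)}\sum_{i<j}(X_i-X_j)(X_i-X_j)^T .$$

Terms of $K_n$ with $\rho_{ij}=0$ are omitted, so $\operatorname{tr}K_n\le1$. We work with $pK_n$, where [17] uses $\frac12pK_n$.

The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The empirical spectral distribution (ESD) of $A$ is $F^A$. The Marčenko–Pastur law with ratio $y$ and mean one is $\mathrm{MP}_y$.

For positive semidefinite $p\times p$ matrices, and for distributions on $[0,\infty)$, define

$$R(A)=(I+A)^{-1},\qquad \Delta(A,B)=\|R(A)-R(B)\|_1,\qquad \operatorname{dist}(F,G)=\int_0^\infty\frac{|F(x)-G(x)|}{(1+x)^2}\,dx .$$

The last metric induces weak convergence. For two ESDs it equals the average distance between the ordered eigenvalues of $R(A)$ and $R(B)$. The Lidskii–Mirsky inequality therefore gives

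$$\operatorname{dist}(F^A,F^B)\le \Delta(A,B)/p. \tag{1}$$

Fix $y>0$ and a distribution $H$ on $[0,\infty)$ that is not concentrated at zero. For a distribution $\nu$ on $[0,\infty)$, let $\mathcal F(\nu)$ be the distribution with Stieltjes transform

$$m(z)=\int\frac{dH(x)}{x\tilde e-z},\qquad\text{where}\quad \tilde e=\int\frac{a\,d\nu(a)}{1+yae},\quad e=\int\frac{x\,dH(x)}{x\tilde e-z}. \tag{2}$$

For $z\in\mathbb C^+$ these equations have a unique solution $e\in\mathbb C^+$ [10, 19]. When $\nu$ is the unit mass at 1, they reduce to the fixed-point equation in [17].

## 2 Main Results

We first define the weights. Fix $\delta\in(0,1)$. Start with the active set $A=\{1,\dots,n\}$ at time $t=0$. Increase $t$ until some $i\in A$ satisfies

$$\sum_{j\in A:\ \rho_{ij}>0}e^{-t\rho_{ij}}\le\delta(n-1). \tag{3}$$

Set $\tau_i=t$, delete $i$ from $A$, and continue from the same time. Every index is deleted in finite time. For a centre $c\in\mathbb R^p$, define

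$$W_{ij}=\int_0^{\min(\tau_i,\tau_j)}e^{-t\rho_{ij}}\,dt,\qquad w_i=\binom n2^{-1}\sum_{j=1}^nW_{ij},\qquad C_n=\sum_{i=1}^nw_i(X_i-c)(X_i-c)^T. \tag{4}$$

The weights depend only on $\delta$ and the pairwise distances.

**Theorem 2.1 (Arbitrary data).**

(a) For all points $X_1,\dots,X_n\in\mathbb R^p$, all centres $c$ and all $s>0$,

$$\Delta(sK_n,sC_n)\le 2s\delta+\delta^{-1}.$$

In particular, for $\delta=(2p)^{-1/2}$,

$$\operatorname{dist}\big(F^{pK_n},F^{pC_n}\big)\le\frac1p\Delta(pK_n,pC_n)\le\sqrt{8/p}.$$

(b) There are absolute constants $c_0,s_0>0$ with the following property. If $s\ge s_0$ and $\min(n,p)\ge4\sqrt s$, then some configuration of $n$ points in $\mathbb R^p$ satisfies

$$\Delta\Big(sK_n,\ \sum_i v_i(X_i-c)(X_i-c)^T\Big)\ge c_0\sqrt s$$

for all weights $v_i\ge0$ and all centres $c$.

**Remark 2.1.** For every $z\in\mathbb C^+$,

$$(A-z)^{-1}-(B-z)^{-1}=(I+A)(A-z)^{-1}\,[R(A)-R(B)]\,(I+B)(B-z)^{-1}.$$

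Part (a) thus compares the resolvents at every fixed $z$, and not only their traces.

**Theorem 2.2 (Dependent observations).** Let $p/n\to y\in(0,\infty)$. Let $Z=(Z_1,\dots,Z_n)$ be the $p\times n$ corner of an infinite i.i.d. array with mean 0 and variance 1. Let $\Sigma\succeq0$ be deterministic, with bounded norm and $F^\Sigma\to H$, where $H$ is not concentrated at zero. Suppose that

$$(X_1,\dots,X_n)=\Phi+\Sigma^{1/2}ZT,\qquad T=T_0Q_1Q_2^{-1},$$

where:

- $T_0$ is any deterministic $n\times n$ matrix;
- $Q_1$ and $Q_2$ are $n\times n$ matrices with at most $m_n$ nonzero entries in total, for a deterministic sequence $m_n=o(n^2/\log n)$, and $Q_2$ is invertible;
- $\operatorname{rank}\Phi=o(p)$.

The matrices $\Phi,Q_1,Q_2$ may depend on $Z$ in any way. Compute the weights (4) with any $\delta=\delta_n\to0$ such that $p\delta_n\to\infty$. Let $\nu_n$ be the ESD of

$$B_n=np\,T\operatorname{diag}(w_1,\dots,w_n)\,T^T .$$

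Then, almost surely, $(\nu_n)$ is tight and $\operatorname{dist}\big(F^{pK_n},\mathcal F(\nu_n)\big)\to0$.

**Remark 2.2.** The model contains every recursion

$$X_i=\sum_{l=1}^L\alpha_{il}X_{i-l}+\sum_{l=0}^L\beta_{il}\Sigma^{1/2}Z_{i-l}+\phi_i,\qquad L=o(n/\log n),$$

in which the vectors $\phi_i$ span $o(p)$ dimensions. Here $Q_1$ and $Q_2$ are banded, and the initial values add at most $L$ to the rank of $\Phi$. The scalars $\alpha_{il},\beta_{il}$ are unrestricted. This allows volatility feedback, threshold autoregression, regime changes, unit roots and explosive roots.

In two main cases the measure $\nu_n$ can be made explicit.

**Corollary 2.3.** Let $p/n$, $Z$ and $\Sigma$ be as in Theorem 2.2, with $\operatorname{tr}\Sigma=p$.

(a) Let $X_i=\mu+\Sigma^{1/2}Zt_i$, where $t_1,\dots,t_n\in\mathbb R^n$ are any distinct deterministic vectors. Let $K_n^{\circ}$ be the multivariate Kendall-τ matrix of $t_1,\dots,t_n$. Then, in probability,

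$$\operatorname{dist}\big(F^{pK_n},\mathcal F(F^{nK_n^\circ})\big)\to0 .$$

(b) Let $X_i=\mu+\sqrt p\,\Lambda f_i+\sigma_i\Sigma^{1/2}Z_i$, where $\Lambda$ is deterministic and has a fixed number $r$ of orthonormal columns. The pairs $(f_i,\sigma_i)\in\mathbb R^r\times(0,\infty)$ may depend on $Z$ and on each other in any way. Assume that their empirical distribution converges weakly in probability to a nonrandom law on $\mathbb R^r\times(0,\infty)$, and let $(f,\sigma),(f',\sigma')$ be independent draws from this law. Then $F^{pK_n}\to\mathcal F(\nu)$ in probability, where $\nu$ is the law of

$$a(f,\sigma)=\mathbb E\left[\frac{2\sigma^2}{\sigma^2+\sigma'^2+\|f-f'\|^2}\ \middle|\ f,\sigma\right]. \tag{5}$$

The last theorem imposes no model on the coordinates. Write $\mathcal I_t(F)=\int\log(1+tx)\,dF(x)$.

**Theorem 2.4 (Arbitrary distributions).** Let $X_1,\dots,X_n$ be i.i.d. from any atomless law $P_n$ on $\mathbb R^p$, and let $p/n\to y\in(0,\infty)$. Then, for every $t>0$,

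$$\limsup_{n\to\infty}\ \mathbb E\,\mathcal I_t(F^{pK_n})\le\mathcal I_t(\mathrm{MP}_y). \tag{6}$$

Moreover, the following are equivalent.

1. $\mathbb E\,\mathcal I_t(F^{pK_n})\to\mathcal I_t(\mathrm{MP}_y)$ for some $t>0$.
2. $F^{pK_n}\to\mathrm{MP}_y$ in probability.
3. There are constants $b_n>0$ such that $\rho_{12}/b_n\to1$ and $F^{2pS_n/b_n}\to\mathrm{MP}_y$, both in probability.

## 3 Proofs

### 3.1 Auxiliary Lemmas

**Lemma 3.1 (Resolvent inequalities).** Let $A,B\succeq0$, and let $Y$ be any rectangular matrix.

(a) $\Delta(A,B)\le\min\{\|A-B\|_1,\operatorname{rank}(A-B)\}$.

(b) If $0\preceq N\preceq I$, then $\Delta\big(Y(I-N)Y^T,YY^T\big)\le\operatorname{tr}N$.

(c) If $D,D'$ are diagonal with positive entries $d_i,d_i'$, then $\Delta(YDY^T,YD'Y^T)\le\sum_i|d_i/d_i'-1|$.

*Proof.* Part (a) follows from $R(A)-R(B)=R(A)(B-A)R(B)$ and $\|R(A)-R(B)\|\le1$.

In (b) the two resolvents are ordered, so their distance is the difference of their traces. Write $N=\int_0^1P_u\,du$, where $P_u$ is the spectral projection of $N$ on $(u,1]$. The function $A\mapsto\operatorname{tr}R(A)$ is convex. Hence, by (a),

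$$\operatorname{tr}R\big(Y(I-N)Y^T\big)\le\int_0^1\operatorname{tr}R\big(Y(I-P_u)Y^T\big)\,du\le\operatorname{tr}R(YY^T)+\int_0^1\operatorname{rank}P_u\,du .$$

The last integral equals $\operatorname{tr}N$.

For (c), use (b) to compare each of $D,D'$ with their entrywise maximum. The total cost is $\sum_i|d_i-d_i'|/\max(d_i,d_i')$. ∎

The bounds in (b) and (c) do not involve $Y$. This is why the size of the observations will play no role.

**Lemma 3.2 (Peeling lemma).** The matrix $W$ in (4) is positive semidefinite. With $d_i=\sum_jW_{ij}$, it satisfies

$$0\le W_{ij}\le\frac{d_i}{\delta n},\qquad \rho_{ij}W_{ij}\le1,\qquad \binom n2^{-1}\sum_{i<j:\ \rho_{ij}>0}(1-\rho_{ij}W_{ij})\le2\delta. \tag{7}$$

*Proof.* The Gaussian kernel matrix $(e^{-t\rho_{ij}})$ is positive semidefinite. It remains so when the rows and columns with $\tau_i\le t$ are set to zero. Integrating over $t$ gives $W\succeq0$.

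Suppose $t<\tau_i$ and $t$ is not a deletion time. Then the active set is $\{j:\tau_j>t\}$, and (3) fails for $i$. Counting also the term $j=i$, we obtain

$$d_i=\int_0^{\tau_i}\sum_{j:\ \tau_j>t}e^{-t\rho_{ij}}\,dt\ge\big(1+\delta(n-1)\big)\tau_i\ge\delta n\tau_i\ge\delta nW_{ij}.$$

Finally, $1-\rho_{ij}W_{ij}=e^{-\min(\tau_i,\tau_j)\rho_{ij}}$. Charge each pair with $\rho_{ij}>0$ to the index that is deleted first. By (3), each index is charged at most $\delta(n-1)$. The total is therefore at most $\delta n(n-1)$. ∎

The next two lemmas are quoted from the literature. For $Z$ and $\Sigma$ as in Theorem 2.2, write

$$S(B)=n^{-1}\Sigma^{1/2}ZBZ^T\Sigma^{1/2}.$$

**Lemma 3.3 (L. Zhang [19, Theorem 1.2.1]; see also [10]).** If $B_n\succeq0$ are deterministic and $F^{B_n}$ converges weakly to a probability measure $\nu$, then $F^{S(B_n)}\to\mathcal F(\nu)$ almost surely.

We record three consequences.

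- The map $\mathcal F$ is weakly continuous. Otherwise, a diagonal choice of matrices approximating measures $\nu_k\to\nu$ would contradict the lemma.
- It commutes with dilations and preserves stochastic order, by Weyl's monotonicity theorem.
- If $\nu$ is not concentrated at zero, then neither is $\mathcal F(\nu)$, because (2) gives $1+zm=e\tilde e\ne0$.

**Lemma 3.4.** The following hold with absolute constants $C,c>0$.

(a) (Warren [16]; Pollack and Roy [11].) Any $k\ge\ell$ real polynomials of degree at most $d$ in $\ell$ variables realize at most $(Cdk/\ell)^\ell$ sign vectors in $\{-,0,+\}^k$.

(b) (Talagrand [14].) If $G$ is a convex $\lambda$-Lipschitz function of independent variables in $[-b,b]$, then $\mathbb P(|G-\mathbb EG|>\varepsilon)\le C\exp(-c\varepsilon^2/(b\lambda)^2)$.

Let $\mathcal B_n$ be the set of all matrices $T\operatorname{diag}(a)T^T$, where $a\in[0,\infty)^n$ and $T$ is as in Theorem 2.2. This set is deterministic. For $M\ge1$, put $B^{(M)}=B(I+B/M)^{-1}$, so that $0\preceq B^{(M)}\preceq MI$.

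**Lemma 3.5 (Uniform law).** Almost surely, for every integer $M\ge1$,

$$\sup_{B\in\mathcal B_n}\operatorname{dist}\Big(F^{S(B^{(M)})},\ \mathcal F\big(F^{B^{(M)}}\big)\Big)\to0 .$$

*Proof.* Fix $M$. Constants below may depend on it.

**Step 1. A small net.** Note that $m_n\ge n$. There are at most $(2n^2)^{m_n}$ ways to choose $m_n$ positions containing the supports of $Q_1$ and $Q_2$. For each choice, $B$ depends on at most $2m_n$ real parameters.

By Cramer's rule, $B=P/h$, where $h=(\det Q_2)^2$ and the entries of $P$ are polynomials of degree at most $2n+1$. Moreover,

$$B^{(M)}=MI-M^2h\,(MhI+P)^{-1}.$$

Each entry of $B^{(M)}$ is thus a ratio of polynomials of degree at most $3n^2$, with positive denominator.

Compare every entry with every multiple of $n^{-2}$ in $[-M,M]$. The outcomes are the signs of $O(n^4)$ polynomials. Two matrices with the same signs differ by at most $n^{-2}$ in each entry, and hence by at most $1/n$ in norm. By Lemma 3.4(a), the set $\{B^{(M)}:B\in\mathcal B_n\}$ has a $1/n$-net $\mathcal N_n$ of size

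$$\exp\big(O(m_n\log n)\big)=e^{o(n^2)}.$$

**Step 2. Bounded entries.** Suppose that the entries of $Z$ are bounded. We use the argument of Guionnet and Zeitouni [5]. Let $\varphi$ be smooth with compact support. Then $x\mapsto\varphi(x^2)$ is a difference of two even convex Lipschitz functions. Apply these to the singular values of $n^{-1/2}\Sigma^{1/2}ZB^{1/2}$. For $0\preceq B\preceq MI$, this writes $\int\varphi\,dF^{S(B)}$ as a difference of two convex $O(1/n)$-Lipschitz functions of $Z$.

By Lemma 3.4(b), a deviation of size $\varepsilon$ from the mean has probability at most $Ce^{-c\varepsilon^2n^2}$. A union bound and the Borel–Cantelli lemma show that the largest deviation over $\mathcal N_n$ tends to zero almost surely.

The means differ from $\int\varphi\,d\mathcal F(F^B)$ by $o(1)$, uniformly over $0\preceq B\preceq MI$. To see this, pass to a subsequence along which $F^B$ converges and apply Lemma 3.3.

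Now take a countable dense family of functions $\varphi$. The laws $\mathcal F(\nu)$ with $\nu$ supported on $[0,M]$ form a compact set. Hence $\max_{B\in\mathcal N_n}\operatorname{dist}(F^{S(B)},\mathcal F(F^B))\to0$ almost surely.

**Step 3. Truncation.** Given $\eta>0$, truncate and standardize the entries of $Z$ to obtain a bounded array $Z'$ with $\mathbb E(Z_{11}-Z'_{11})^2\le\eta^2$. Let $S'$ be defined from $Z'$. For $0\preceq B,B'\preceq MI$,

$$\frac1p\|S(B)-S'(B')\|_1\le\frac{C}{np}\Big(\|B-B'\|\,\|Z\|_F^2+\|Z-Z'\|_F\big(\|Z\|_F+\|Z'\|_F\big)\Big).$$

If $\|B-B'\|\le1/n$, the strong law of large numbers bounds the upper limit of the right side by $C\eta$. Apply Step 2 to $Z'$, use (1) and the continuity of $\mathcal F$, and let $\eta\to0$ along a sequence. ∎

### 3.2 Proofs of the Main Theorems

#### 3.2.1 Proof of Theorem 2.1

**Upper bound.** Let $W$ be any positive semidefinite matrix with nonnegative entries and $\rho_{ij}W_{ij}\le1$. Let $D=\operatorname{diag}(d_i)$ contain its row sums. Indices with $d_i=0$ are dropped wherever $D$ is inverted. Let $X_c$ have columns $X_i-c$, and put

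$$K_n'=\binom n2^{-1}\sum_{i<j}W_{ij}(X_i-X_j)(X_i-X_j)^T=\binom n2^{-1}X_c(D-W)X_c^T .$$

The matrix $K_n-K_n'$ is a sum of rank-one projections with coefficients $\binom n2^{-1}(1-\rho_{ij}W_{ij})\ge0$.

The graph Laplacian $D-W$ is positive semidefinite, and so is $W$. Hence $N=D^{-1/2}WD^{-1/2}$ satisfies $0\preceq N\preceq I$. Parts (a) and (b) of Lemma 3.1 give

$$\Delta\Big(sK_n,\ s\binom n2^{-1}X_cDX_c^T\Big)\le s\binom n2^{-1}\sum_{i<j:\ \rho_{ij}>0}(1-\rho_{ij}W_{ij})+\sum_i\frac{W_{ii}}{d_i}. \tag{8}$$

For the matrix $W$ in (4), Lemma 3.2 bounds the right side by $2s\delta+1/\delta$. This proves (a).

**Lower bound.** In $\mathbb R^3$, let $u_1=e_1$, $u_2=e_2$, $u_3=2e_3$ and $u_4=0$. The six matrices $U_{ab}=(u_a-u_b)(u_a-u_b)^T$, $a<b$, form a basis of the symmetric $3\times3$ matrices. Define

$$\mathcal M=\Big\{R\Big(\sum_{a<b}c_{ab}U_{ab}\Big):\ c_{ab}\ge0,\ c_{12}c_{34}=c_{13}c_{24}\Big\},\qquad R_\alpha=R\Big(\alpha\sum_{a<b}\frac{U_{ab}}{\|u_a-u_b\|^2}\Big).$$

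If a sequence in $\mathcal M$ converged to $R_\alpha$, its coefficients would converge too. This would give $\alpha^2/8=\alpha^2/5$. Hence the trace-norm distance from $R_\alpha$ to $\mathcal M$ is at least some $c_1>0$, uniformly for $\alpha\in[1/32,1]$.

Let $m=\lfloor\sqrt s\rfloor$ and $\ell=\lfloor n/(4m)\rfloor$. Take $m$ mutually orthogonal copies of $\mathbb R\oplus\mathbb R^3$ in $\mathbb R^p$. In each copy, place $\ell$ observations at each of the four points $(1,\varepsilon u_a)$. Place the remaining observations at the origin.

A nonzero difference within one copy has direction $(0,u_a-u_b)$. As $\varepsilon\to0$, the directions of all other nonzero differences become orthogonal to every copy of $\mathbb R^3$. The diagonal block of $R(sK_n)$ on each copy of $\mathbb R^3$ therefore tends to $R_\alpha$, where

$$\alpha=\frac{2s\ell^2}{n(n-1)}\in[1/32,1].$$

Fix $\varepsilon$ so that every such block is within $c_1/2$ of $R_\alpha$.

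For any weights, $\sum_iv_iX_iX_i^T$ is block diagonal. In a given copy, let $z_a$ be the total weight at $(1,\varepsilon u_a)$, with $z_4$ increased by one. Since $u_4=0$, the Schur complement formula shows that the block of $R(\sum_iv_iX_iX_i^T)$ on $\mathbb R^3$ equals

$$R\Big(\varepsilon^2\sum_{a<b}\frac{z_az_b}{z_1+z_2+z_3+z_4}\,U_{ab}\Big)\in\mathcal M .$$

The trace norm of a matrix is at least the sum of the trace norms of disjoint diagonal blocks. So the distance in (b) is at least $c_1m/2$ when $c=0$. Moving the centre is a perturbation of rank at most two, which lowers this bound by at most two. ∎

#### 3.2.2 Proof of Theorem 2.2

We work on the event of Lemma 3.5. On this event the argument is deterministic, so it does not matter how $\Phi$, $Q_1$, $Q_2$ and the weights depend on $Z$.

**Step 1. Reduction.** Take $c=0$. The difference $pC_n-S(B_n)$ has rank at most $2\operatorname{rank}\Phi$. By Theorem 2.1 and Lemma 3.1(a),

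$$\operatorname{dist}\big(F^{pK_n},F^{S(B_n)}\big)\le2\delta_n+\frac1{p\delta_n}+\frac{2\operatorname{rank}\Phi}{p}\to0. \tag{9}$$

The laws $F^{pK_n}$ have mean at most one, so the laws $F^{S(B_n)}$ are tight. Note also that $B_n\in\mathcal B_n$.

**Step 2. Tightness.** Suppose that $(\nu_n)$ is not tight. Then there is $\varepsilon>0$ such that, for every $M$, we have $\nu_n([M,\infty))\ge\varepsilon$ for infinitely many $n$.

Let $\nu_*$ have mass $\varepsilon$ at $1/2$ and mass $1-\varepsilon$ at zero. For those $n$, the ESD of $B_n^{(M)}$ stochastically dominates the dilation of $\nu_*$ by $M$. Choose $\gamma>0$ such that $\mathcal F(\nu_*)$ gives mass at least $\gamma$ to $(2\gamma,\infty)$. Since $S(B_n)\succeq S(B_n^{(M)})$, Lemma 3.5 gives

$$\limsup_n F^{S(B_n)}\big((\gamma M,\infty)\big)\ge\gamma\qquad\text{for every }M.$$

This contradicts Step 1.

**Step 3. The limit.** Pass to any subsequence along which $\nu_n\to\nu$. Let $\nu^{(M)}$ be the image of $\nu$ under $x\mapsto x/(1+x/M)$. By Lemma 3.5, $F^{S(B_n^{(M)})}\to\mathcal F(\nu^{(M)})$. Lemma 3.1(b), with $N=B_n(MI+B_n)^{-1}$, gives

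$$\operatorname{dist}\big(F^{S(B_n)},F^{S(B_n^{(M)})}\big)\le\frac np\int\frac{x}{M+x}\,d\nu_n(x).$$

Let $n\to\infty$ and then $M\to\infty$. We obtain $F^{S(B_n)}\to\mathcal F(\nu)$, which is also the limit of $\mathcal F(\nu_n)$. Together with (9), this proves the theorem. ∎

#### 3.2.3 Proof of Corollary 2.3

In (a), put $\gamma_{ij}=\|t_i-t_j\|^2$. In (b), put $t_i=\sigma_ie_i$ and $\gamma_{ij}=\sigma_i^2+\sigma_j^2+\|f_i-f_j\|^2$. In both cases Theorem 2.2 applies with $T=(t_1,\dots,t_n)$, and $\gamma_{ij}\ge\|t_i-t_j\|^2$.

**Step 1. Typical distances.** We have $\|\Sigma^{1/2}Zu\|^2/p\to1$ in probability, uniformly over deterministic unit vectors $u$. Indeed, take $Z'$ as in the proof of Lemma 3.5. The coordinates of $Z'u$ are independent with bounded fourth moments, so $\|\Sigma^{1/2}Z'u\|^2$ has mean $p$ and variance $O(p)$. Also, $\mathbb E\|\Sigma^{1/2}(Z-Z')u\|^2\le\eta^2p$.

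In (b), the ratio $\rho_{ij}/(p\gamma_{ij})$ lies between the extreme eigenvalues of the Gram matrix of

$$\big(\Lambda,\ p^{-1/2}\Sigma^{1/2}Z_i,\ p^{-1/2}\Sigma^{1/2}Z_j\big).$$

This matrix does not involve the factors or the volatilities. Its off-diagonal entries have second moments $O(1/p)$, so it tends to the identity in probability.

In both cases, there are therefore constants $\varepsilon_n\to0$, with $\varepsilon_n\ge1/n$, such that

$$\mathbb P\big(|\rho_{ij}/(p\gamma_{ij})-1|>\varepsilon_n\big)\le\varepsilon_n\qquad\text{for all }i\ne j.$$

Call a pair bad when this event occurs, and good otherwise. Let $J$ be the number of bad pairs, and take $\delta_n=\sqrt{\varepsilon_n}$.

**Step 2. Identification of $\nu_n$.** Let $L$ be the graph Laplacian with weights $W_{ij}$ on the good pairs. Then $0\preceq L\preceq D-W\preceq D$. By (7),

$$\operatorname{tr}\big(I-D^{-1/2}LD^{-1/2}\big)\le\frac{n+2J}{\delta_nn},$$

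which has expectation $O(n\delta_n)$. By Lemma 3.1(b), this bounds the distance $\Delta$ between $B_n=\frac{2p}{n-1}TDT^T$ and $\frac{2p}{n-1}TLT^T$.

Now put

$$B_n^\circ=\frac2{n-1}\sum_{i<j}\frac{(t_i-t_j)(t_i-t_j)^T}{\gamma_{ij}}.$$

For large $n$, a good pair satisfies $|p\gamma_{ij}W_{ij}-1|\le(1-\rho_{ij}W_{ij})+2\varepsilon_n$. Hence (7) gives

$$\Big\|\frac{2p}{n-1}TLT^T-B_n^\circ\Big\|_1\le 2n(\delta_n+\varepsilon_n)+\frac{2J}{n-1}.$$

It follows that $\operatorname{dist}(\nu_n,F^{B_n^\circ})\to0$ in probability. The laws $F^{B_n^\circ}$ lie in the compact set of laws with mean at most one. By continuity of $\mathcal F$, they may replace $\nu_n$ in Theorem 2.2.

In (a) we have $B_n^\circ=nK_n^\circ$, which finishes that case.

In (b), the off-diagonal entries of $B_n^\circ$ are at most $1/(n-1)$ in absolute value. The off-diagonal part thus has trace norm $O(\sqrt n)$ and is negligible. The diagonal entries are $\frac2{n-1}\sum_{j\ne i}\sigma_i^2/\gamma_{ij}$. The kernel in (5) is bounded and continuous, so their empirical distribution converges to $\nu$. ∎

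#### 3.2.4 Proof of Theorem 2.4

Steps 1–5 prove (6), and show that statement 1 implies statement 2 and $\rho_{12}/\rho_{34}\to1$ in probability. Step 6 completes the equivalence.

**Step 1. Finite populations.** For fixed $t$, the claims just listed concern the expectations of

$$\mathcal I_t(F^{pK_n}),\qquad \operatorname{dist}(F^{pK_n},\mathrm{MP}_y),\qquad \min\{1,|\log(\rho_{12}/\rho_{34})|\}.$$

These are bounded functions of the sample, continuous wherever the observations are distinct. An atomless law is a weak limit of uniform laws on finite sets, for example of its empirical measures. Changing the three expectations by at most $1/n$, we may therefore assume in Steps 2–5 that $P_n$ is uniform on at least $n$ distinct points.

**Step 2. Independent vectors.** Apply Lemma 3.2 to the support of $P_n$, with $\delta=p^{-1/4}$. Let $X,X'$ be independent draws from $P_n$, and put $\rho=\|X-X'\|^2$. We obtain a positive semidefinite kernel $W$ with $\rho W\le1$. The function $d(x)=\mathbb E\,W(x,X')$ is positive, and

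$$0\le W(x,x')\le d(x)/\delta,\qquad \mathbb E\big[1-\rho W(X,X')\big]\le2\delta+1/n. \tag{10}$$

Apply (8) to the sample, with the matrix $(W(X_i,X_j))$ and its row sums $\hat d_i$. Put $\xi_i=\hat d_i/((n-1)d(X_i))$. Conditioning on $X_i$ and using (10),

$$\mathbb E|\xi_i-1|\le(\delta(n-1))^{-1/2}+(\delta(n-1))^{-1}\to0 .$$

Moreover, $W(X_i,X_i)/\hat d_i\le\min\{1,(\delta(n-1)\xi_i)^{-1}\}$, whose expectation tends to zero. Put $Y(x)=\sqrt{2d(x)}\,x$. Then (8) and Lemma 3.1(c) give

$$\mathbb E\,\Delta\Big(pK_n,\ \frac pn\sum_iY(X_i)Y(X_i)^T\Big)=o(p). \tag{11}$$

We next remove a few directions, so that the second moments of $Y$ are controlled. The operator $N$ on $L^2(P_n)$ with kernel $W(x,x')/\sqrt{d(x)d(x')}$ satisfies $0\preceq N\preceq I$ and $\operatorname{tr}N\le1/\delta$. Expand $Y=\sum_k\varphi_ky_k$, where the $\varphi_k$ are orthonormal eigenfunctions of $N$ with eigenvalues $\lambda_k$, and $y_k\in\mathbb R^p$. Then

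$$\sum_k(1-\lambda_k)\|y_k\|^2=\mathbb E\big[\rho W(X,X')\big]\le1 .$$

First project away the vectors $y_k$ with $\lambda_k>\delta$. There are at most $\delta^{-2}$ of them, and the remaining second-moment matrix has trace at most $1/(1-\delta)$. Then project away its eigenvectors with eigenvalue above $\delta^3$. For large $p$, we obtain an orthogonal projection $\Pi$ of corank at most $3\delta^{-3}=o(p)$. The vector $\psi=\sqrt p\,\Pi Y(X)$ has a second-moment matrix $\Omega$ with

$$\operatorname{tr}\Omega\le p/(1-\delta),\qquad \|\Omega\|_F^2\le2\delta^3p^2. \tag{12}$$

Let $\psi_i=\sqrt p\,\Pi Y(X_i)$ and $\widetilde S=n^{-1}\sum_i\psi_i\psi_i^T$. By (11) and Lemma 3.1(a),

$$\mathbb E\operatorname{dist}\big(F^{pK_n},F^{\widetilde S}\big)\to0 .$$

Both expected ESDs have bounded means, so $\log(1+tx)$ is uniformly integrable under them. Hence the expectations of $\mathcal I_t$ also differ by $o(1)$.

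**Step 3. The extremal inequality.** Let $E_k(\Omega)$ be the $k$th elementary symmetric function of the eigenvalues of $\Omega$. The Cauchy–Binet formula and independence give the classical identity

$$\mathbb E\det(I+t\widetilde S)=\sum_{k\le\min(n,p)}\frac{n!}{(n-k)!\,n^k}\,t^kE_k(\Omega).$$

For any $\beta>0$ we have $(n\beta)^{n-k}/(n-k)!\le e^{n\beta}$. The sum is therefore at most $n!\,e^{n\beta}(n\beta)^{-n}\det(I+t\beta\Omega)$. By Jensen's inequality and Stirling's formula,

$$\mathbb E\,\mathcal I_t(F^{\widetilde S})\le\frac1p\log\det(I+t\beta\Omega)+\frac{\beta-1-\log\beta}{y}+o(1). \tag{13}$$

Let $g(t)=\int(1+tx)^{-1}d\mathrm{MP}_y(x)$. The Marčenko–Pastur equation reads

$$y(1-g)=\frac{ytg}{1+ytg}. \tag{14}$$

Choose $\beta=1/(1+ytg)$, so that $g=1/(1+t\beta)$. We then have the formula of Verdú and Shamai [15]:

$$\mathcal I_t(\mathrm{MP}_y)=\log(1+t\beta)+\frac{\beta-1-\log\beta}{y}. \tag{15}$$

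To check it, note that the right side is stationary in $\beta$. Both sides thus have derivative $(1-g)/t$, and both vanish at $t=0$.

By concavity and (12), the first term on the right of (13) is at most $\log(1+t\beta)+o(1)$. This proves (6).

**Step 4. The case of equality.** Assume statement 1 at $t=t_0$. The function $x\mapsto\log(1+t_0\beta x)$ lies below its tangent at $x=1$ by at least $c\min\{|x-1|,(x-1)^2\}$. So (12), (13) and (15) force

$$\|\Omega-I\|_1=o(p). \tag{16}$$

We now use a Jensen argument of the kind used by Yaskov [18] for isotropic vectors. For any $t>0$, put

$$g_n(t)=\frac1p\mathbb E\operatorname{tr}R(t\widetilde S),\qquad q=\frac tn\,\psi_1^TR\Big(\frac tn\sum_{i\ge2}\psi_i\psi_i^T\Big)\psi_1 .$$

The Sherman–Morrison formula, independence and (16) give

$$\frac pn(1-g_n)=\mathbb E\frac q{1+q},\qquad \bar q:=\mathbb Eq=ytg_n+o(1).$$

We also have the identity

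$$\frac{\bar q}{1+\bar q}-\mathbb E\frac q{1+q}=\mathbb E\frac{(q-\bar q)^2}{(1+\bar q)^2(1+q)}\ge0. \tag{17}$$

The left side of (14) decreases in $g$, and the right side increases. Hence (17) implies $\liminf_ng_n(t)\ge g(t)$.

Let $\mu$ be a subsequential limit of $\mathbb EF^{\widetilde S}$, and let $g_\mu(t)=\int(1+tx)^{-1}d\mu(x)$. Then $g_\mu\ge g$, while

$$\int_0^{t_0}\frac{g_\mu(t)-g(t)}t\,dt=\mathcal I_{t_0}(\mathrm{MP}_y)-\mathcal I_{t_0}(\mu)=0 .$$

So $g_\mu=g$ on $(0,t_0)$, which gives $\mu=\mathrm{MP}_y$. Replacing one $\psi_i$ changes $F^{\widetilde S}(x)$ by at most $2/p$. By the Efron–Stein inequality, its variance is $O(1/n)$. Statement 2 follows.

We now know that $g_n(t)\to g(t)$ for every $t>0$, so (17) tends to zero. By the Cauchy–Schwarz inequality, $\mathbb E|q-\bar q|\to0$. Put $a=\|\psi_1\|^2/p$. We have $a\ge nq/(tp)$, and $\mathbb Ea\to1$ by (16). Therefore $\limsup_n\mathbb E|a-1|\le2(1-g(t))$. Letting $t\to0$ gives

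$$\mathbb E|a-1|\to0. \tag{18}$$

**Step 5. Concentration of distances.** Put

$$r=\|\Pi X\|^2,\qquad r'=\|\Pi X'\|^2,\qquad V=W(X,X')(r+r').$$

Identifying $X$ with $X_1$, we have $a=2d(X)r$, so $\mathbb EV=\mathbb Ea\to1$. By the Cauchy–Schwarz inequality and (12),

$$\mathbb E\big[W(X,X')\,|\langle\Pi X,\Pi X'\rangle|\big]\le\frac{(\operatorname{tr}N^2)^{1/2}\,\|\Omega\|_F}{2p}\le\delta .$$

Since $W\|\Pi(X-X')\|^2\le1$, it follows that $\mathbb E(V-1)_+\le2\delta$. Hence $\mathbb E|V-1|\to0$. Together with (10), this gives

$$\rho/(r+r')\to1\quad\text{in probability}. \tag{19}$$

Let $h(r)=\mathbb E\big[\frac{r-r'}{r+r'}\,\big|\,r\big]$, with $0/0=0$. We have

$$a=\mathbb E\Big[V\Big(1+\frac{r-r'}{r+r'}\Big)\,\Big|\,X\Big],$$

so (18) implies $\mathbb E|h(r)|\to0$.

Let $m$ be a median of $r$. For large $n$ it is positive, since otherwise $V=0$ with probability at least $1/4$. By symmetry,

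$$2\,\mathbb E\big[h(r)\operatorname{sgn}(r-m)\big]=\mathbb E\Big[\frac{r-r'}{r+r'}\big(\operatorname{sgn}(r-m)-\operatorname{sgn}(r'-m)\big)\Big]\ge\frac12\,\mathbb E\frac{|r-m|}{r+m}.$$

The inequality holds because the integrand is nonnegative, and is at least $|r-m|/(r+m)$ when $r>m\ge r'$ or $r<m\le r'$. Thus $r/m\to1$ in probability. By (19), $\rho/(2m)\to1$, and so $\rho_{12}/\rho_{34}\to1$ in probability.

**Step 6. Comparison with $S_n$.** Return to the original law $P_n$. If $\rho_{12}/\rho_{34}\to1$ in probability, then $\rho_{12}/b_n\to1$, where $b_n$ is a median of $\rho_{12}$.

Suppose now that $\rho_{12}/b_n\to1$ in probability, for any constants $b_n$. Fix $\varepsilon\in(0,1)$. Let $L$ be the Laplacian of the unweighted graph of pairs with $|\rho_{ij}/b_n-1|\le\varepsilon$. The fraction $\theta$ of missing pairs tends to zero in probability. With $\mathbf X=(X_1,\dots,X_n)$, put

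$$A=\frac{2p}{n(n-1)b_n}\,\mathbf XL\mathbf X^T .$$

Then $\|pK_n-A\|_1\le p(\varepsilon+\theta)$. Also $0\preceq L/n\preceq I$ and $\operatorname{tr}(I-L/n)\le1+n\theta$. Applying Lemma 3.1(b) to this graph and to the complete graph gives

$$\Delta(pK_n,\,2pS_n/b_n)\le p(\varepsilon+\theta)+n\theta+2 .$$

The two ESDs are therefore asymptotically equal in probability.

Together with Steps 4 and 5, this shows that statement 1 implies statement 3. It also shows that statement 3 implies statement 2. Finally, statement 2 implies statement 1 by uniform integrability, since $F^{pK_n}$ has mean at most one. ∎

### 3.3 Relationship Between the Theorems

Theorem 2.1 reduces $K_n$ to a matrix with $n$ weights. Theorem 2.2 shows that, for i.i.d. innovations, these weights act as if they were independent of the noise. Theorem 2.4 shows that, for i.i.d. observations, a Marčenko–Pastur limit can occur only when the reweighting has no asymptotic effect.

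To recover the setting of [17], take $t_i=e_i$ in Corollary 2.3(a). The matrix $nK_n^\circ$ then has $n-1$ eigenvalues equal to $n/(n-1)$. We obtain the limits of [17], after rescaling and with convergence in probability.

Neither condition in statement 3 of Theorem 2.4 can be dropped. Gaussian data with a nondegenerate population spectrum $H$ have concentrated distances but a different limit. White noise plus one strong factor has $F^{S_n}\to\mathrm{MP}_y$, because the factor is a perturbation of bounded rank. However, by (5), the limit for $pK_n$ has mean

$$\mathbb E\,\frac{2}{2+(f-f')^2}<1$$

whenever the factor is not constant. A rank-one change of the data can thus move the whole bulk of the Kendall spectrum.

## 4 Applications

### 4.1 Applications in Statistics

1. **Calibration of robust principal components.** For i.i.d. data from an atomless law, Marčenko–Pastur calibration of the bulk is valid only if the distances concentrate. Under random volatility, (2) and (5) give the correct reference law. For example, suppose there is no factor and $\sigma$ takes the values $1$ and $\kappa$ equally often. Then $\nu$ is uniform on the two points
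$$\frac12+\frac1{1+\kappa^2},\qquad \frac12+\frac{\kappa^2}{1+\kappa^2}.$$
This remains true when the regimes are chosen after all the noise has been seen.

2. **Factor models without moments.** In Corollary 2.3(b), the weights (5) never exceed 2. The limiting bulk therefore lies in $[0,\,2(1+\sqrt y)^2\sup\operatorname{supp}H]$, whatever the tails and serial dependence of the factors and volatilities. Elliptical noise is included by taking $Z$ Gaussian and $\sigma_i$ equal to the radius divided by $\|Z_i\|$.

### 4.2 Future Research Directions

1. **Extreme eigenvalues.** Theorem 2.1 allows $O(\sqrt p)$ eigenvalues to move arbitrarily. It does not locate the largest eigenvalue of $K_n$ for dependent data.

2. **Rates for the ESD.** The order $p^{-1/2}$ is optimal for resolvents in trace norm. We do not know whether it is optimal when only the ESDs are compared.

3. **Matrix coefficients.** Theorem 2.2 allows arbitrary scalar dynamics. Theorem 2.1 also applies to vector autoregressions with matrix coefficients, but they would need a counterpart of Lemma 3.5.
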